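# Self-normalization squares the Lyapunov term in Hall's central limit theorem for degenerate U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many high-dimensional tests divide a degenerate U-statistic of order two by the root of the sum of its squared terms. We prove a Berry–Esseen inequality for this ratio, for independent and identically distributed observations. It has an absolute constant and requires only a square-integrable kernel. If the kernel has a moment of order $r\in(2,3]$, the error is at most a constant times Hall's spectral term plus the *square* of the usual Lyapunov ratio. For kernels with bounded standardized $r$th moment and spectral term at most $n^{2-r}$, the worst-case error is exactly of order $n^{2-r}$. Over the same class, division by the true standard deviation gives a worst-case error of order at least $n^{1-r/2}$. As an application, the Gaussian bandedness statistic of Li, Xue and Zou has null error $O(n^{-1}+(p-k_0)^{-1})$ at any bandwidth $k_0<p$, when the eigenvalues are bounded above and the variances are bounded below.

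*Key words and phrases:* Berry–Esseen bound, Degenerate U-statistics, Hypothesis testing, Large covariance matrix, Self-normalization, Stein's method.

## 1. Introduction

A degenerate U-statistic with a fixed kernel has a non-normal limit. Hall (1984) used martingale theory to show when a kernel that changes with the sample size gives a normal one. Let $X_1,\dots,X_n$ be independent and identically distributed, and let $H=H_n$ be symmetric with $E[H(X_1,X_2)\mid X_1]=0$. Write $H_{ij}=H(X_i,X_j)$, $\sigma^2=EH_{12}^2$ and $G(x,y)=E[H(X_1,x)H(X_1,y)]$. Hall proved that $U_n=\sum_{i<j}H_{ij}$ is asymptotically normal if

$$\delta:=\frac{\{EG^2(X_1,X_2)\}^{1/2}}{\sigma^2}\to0\quad\text{and}\quad \frac{EH_{12}^4}{n\sigma^4}\to0. \tag{1.1}$$

In practice $\sigma$ is unknown, and one uses the self-normalized statistic

$$Q_n=\frac{U_n}{V_n},\qquad V_n^2=\sum_{i<j}H_{ij}^2, \tag{1.2}$$

with $0/0=0$. Li, Xue and Zou (2018) test the bandedness of a large covariance matrix with such a ratio. They obtain the rate $n^{-1/5}$ for its standardized numerator, and pass to the ratio by Slutsky's theorem, without a rate. Our subject is the accuracy of the normal approximation to the ratio itself.

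The exponent $1/5$ is that of the martingale inequality of Heyde and Brown (1970); see Hall and Heyde (1980). Gao et al. (2021) used martingale bounds for the studentized distance covariance. Stein's method has since given sharper forms of the theorems of Hall and de Jong (1987), in which the sample size typically contributes $n^{-1/2}$ (Döbler and Peccati, 2017; Döbler, 2023; Liu et al., 2025). Kim and Ramdas (2024) obtain that order for a different, sample-split statistic. Bentkus and Götze (1999) reach order $n^{-1}$ for non-normal limits, with constants that depend on the eigenvalues of the kernel. Ge et al. (2025) study self-normalized moderate deviations for fixed degenerate kernels.

For sums and nondegenerate U-statistics, the optimal theorems say that studentization preserves the Berry–Esseen rate (Bentkus and Götze, 1996; Jing et al., 2026). We show that in Hall's setting it improves the rate. With a bounded standardized third moment and $\delta\le n^{-1}$, the worst-case error for $Q_n$ has order $n^{-1}$. For $U_n/\sqrt{\operatorname{Var}U_n}$ it has order at least $n^{-1/2}$. The result therefore cannot be obtained by treating $Q_n$ as a perturbation of the standardized statistic.

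Section 2 states the general inequality and the sense in which it is optimal. Section 3 applies it to covariance testing, for Gaussian data and for centered heavy-tailed data. Complete proofs follow in the Supplementary Materials.

## 2. Self-Normalized Degenerate U-Statistics

Let $s^2(x)=EH^2(x,X_1)$. There are two Lindeberg quantities, one for an observation and one for a pair:

$$L_1=E\Big[\frac{s^2(X_1)}{\sigma^2}\min\Big\{1,\frac{s(X_1)}{\sigma\sqrt n}\Big\}\Big],\qquad
L_2=E\Big[\frac{H_{12}^2}{\sigma^2}\min\Big\{1,\frac{|H_{12}|}{\sigma n}\Big\}\Big].$$

For a random variable $Y$, put $d(Y)=\sup_z|P(Y\le z)-\Phi(z)|$.

**Theorem 1.** *Let $n\ge2$, let $X_1,\dots,X_n$ be independent and identically distributed, and let $H$ be symmetric with $E[H_{12}\mid X_1]=0$ and $0<\sigma^2<\infty$. Then, for an absolute constant $C$,*

$$d(Q_n)\le C\,(\delta+L_1^2+L_2). \tag{2.1}$$

Let $\beta_r=E|H_{12}|^r/\sigma^r$. For $2<r\le3$ we have $\min(1,x)\le x^{r-2}$. With Jensen's inequality this gives $L_1\le\beta_rn^{1-r/2}$ and $L_2\le\beta_rn^{2-r}$. Since $\beta_r\ge1$, we obtain the following.

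**Corollary 1.** *Under the conditions of Theorem 1, for every $2<r\le3$,*

$$d(Q_n)\le C\Big\{\delta+\Big(\frac{\beta_r}{n^{r/2-1}}\Big)^2\Big\}.$$

Since $\beta_3^2\le EH_{12}^4/\sigma^4$, the error is in particular bounded by a constant times the sum of the two quantities in (1.1).

The reason for the square is that an observation with large $s(X_i)$ contributes a whole row of terms. This row acts like an extra Gaussian summand. It distorts the law of $U_n$, but its variance also enters $V_n^2$, and the leading effect cancels in the ratio.

To discuss optimality, fix $2<r\le3$. Let $\mathcal H_n$ be the class of laws and kernels as in Theorem 1 that satisfy $\beta_r\le5$ and $\delta\le n^{2-r}$.

**Theorem 2.** *There are constants $c_r,C>0$ for which the following hold.*

*(i) For all large $n$, $\;c_rn^{2-r}\le\sup_{\mathcal H_n}d(Q_n)\le Cn^{2-r}$.*

*(ii) For all large $n$, $\;\sup_{\mathcal H_n}d\big(U_n/\sqrt{\operatorname{Var}U_n}\big)\ge c_rn^{1-r/2}$.*

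*(iii) Let $0<\eta<1$. Then $P(Q_n>z)/\{1-\Phi(z)\}\to1$ uniformly over $\mathcal H_n$ and $0\le z\le\{(2-\eta)(r-2)\log n\}^{1/2}$. At $z=\{(2+\eta)(r-2)\log n\}^{1/2}$, the supremum of this ratio over $\mathcal H_n$ tends to infinity.*

Part (iii) marks a limit of self-normalization. For Student's statistic, the corresponding moment assumption gives normal tails up to a power of $n$ (Jing et al., 2003). No such theorem holds for $Q_n$ over $\mathcal H_n$.

The power of $\delta$ in (2.1) is also optimal. Take $H(x,y)=x^Ty$ and $X_1\sim N(0,I_m)$, so that $\delta=m^{-1/2}$. As $n\to\infty$, $L_1$ and $L_2$ vanish and $Q_n$ converges to $(\chi_m^2-m)/\sqrt{2m}$. The distance of this limit from normality has order $m^{-1/2}$. We do not claim that the power of $L_1$, taken by itself, is optimal.

## 3. Application to Testing the Covariance Structure

Let the observations be $p$-dimensional with covariance matrix $\Sigma=(\sigma_{ab})$. For $1\le k_0<p$, consider

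$$\mathbf H_0:\ \sigma_{ab}=0\quad\text{whenever }|a-b|\ge k_0 .$$

For centered observations, the kernel

$$H(x,y)=\sum_{b-a\ge k_0}x_ax_by_ay_b \tag{3.1}$$

is degenerate under $\mathbf H_0$.

For Gaussian data with unknown mean, the Helmert transformation produces $n-1$ independent $N_p(0,\Sigma)$ vectors. Let $Q_n^*$ be the ratio (1.2) computed from these vectors with kernel (3.1). This is the statistic (3.9) of Li, Xue and Zou (2018), with the weights read as selecting the entries constrained by $\mathbf H_0$, and with both sums taken over the $n-1$ centered vectors.

**Theorem 3.** *For $n\ge3$ independent $N_p(\mu,\Sigma)$ observations with positive variances, under $\mathbf H_0$,*

$$d(Q_n^*)\le C\Big\{\frac1n+\frac{\lambda_{\max}^2(\Sigma)}{(p-k_0)\min_a\sigma_{aa}^2}\Big\},$$

*where $C$ is absolute.*

Suppose that the eigenvalues are bounded above, the variances are bounded below, and $p-k_0\ge n$. Then the size of the test differs from its nominal level by $O(1/n)$.

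Gaussianity can be removed when the mean is known. The related test of Qiu and Chen (2012) assumes a linear model with eighth moments. The next result uses finite-range dependence and does not need fourth moments.

**Theorem 4.** *Let $X_1,\dots,X_n$ be independent copies of a vector $(x_1,\dots,x_p)^T$ whose coordinates have mean zero and variance one. Suppose that each $x_b$ is independent of $(x_1,\dots,x_{b-k_0})$. Let $2<r\le3$ and $M=2k_0\max_a(E|x_a|^r)^{2/r}$. With kernel (3.1),*

$$d(Q_n)\le C\Big\{\frac{M^2}{p-k_0}+\frac{M^{4r}}{n^{r-2}}\Big\}.$$

For fixed $k_0$, bounded third moments thus give the rate $n^{-1}+p^{-1}$.

## Supplementary Materials

We study Stein's identity for the pair $(U_n,V_n^2)$ in Fourier form, following the approach of Tikhomirov (1980). At high frequencies we use the symmetrization and sample-splitting devices of Götze (1979) and Bentkus and Götze (1999). At low frequencies we isolate three explicit terms, and bound them after inverting the transform.

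### S1. Preliminaries

Assume $\sigma=1$ and put $\varepsilon=\delta+L_1^2+L_2$. We may assume that $\varepsilon$ is below a small absolute constant. The symbol $\lesssim$ hides absolute constants. Since $E[H_{12}^2;|H_{12}|>1/2]\ge3/4$, we have $L_2\ge3/(8n)$, and hence $1/n\lesssim\varepsilon$.

Integrals without a specified measure, and the norm $\|\cdot\|$, refer to the law of $X_1$. Let $K$ be the integral operator with kernel $H$ and eigenvalues $\lambda_j$. Define the bilinear form

$$B(f_1,f_2)=\iint H(x,y)f_1(x)f_2(y).$$

By degeneracy, $B$ is unchanged when constants are added to its arguments. As $\sum\lambda_j^2=1$ and $\sum\lambda_j^4=\delta^2$,

$$\|K\|\le\varepsilon^{1/2},\qquad\sum|\lambda_j|^3\le\varepsilon,\qquad\sum\lambda_j^6\le\varepsilon^3. \tag{S.1}$$

Let $N=\binom n2$, $h=H/\sqrt N$, $U=\sum_{i<j}h_{ij}$ and $W=\sum_{i<j}h_{ij}^2$. Then $Q_n=U/\sqrt W$ and $EU^2=EW=1$. Write $U_I,W_I$ for the sums over pairs within an index set $I$.

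Put $\Psi(x)=\min(x^2,|x|^3)$. Then $\Psi(x+y)\le8\{\Psi(x)+\Psi(y)\}$, and $\Psi(ux)\le u^3\Psi(x)$ for $u\ge1$. Also

$$E\Psi\big(s(X_1)/\sqrt n\big)=L_1/n,\qquad E\Psi(h_{12})\lesssim L_2/n^2 .$$

**Lemma 1.** *If $\xi_1,\dots,\xi_k$ are independent, identically distributed and centered, and $v^2=kE\xi_1^2$, then*

$$E\Psi\Big(\sum\xi_j\Big)+E\Psi\Big(\big(\textstyle\sum\xi_j^2\big)^{1/2}\Big)\lesssim\Psi(v)+kE\Psi(\xi_1).$$

*Proof.* If $v\ge1$, use $\Psi(x)\le x^2$. Otherwise split each $\xi_j$ according to whether $|\xi_j|\le1$, recentering both parts in the first sum. By Rosenthal's inequalities, the third moments arising from the small parts are $\lesssim v^3+kE[|\xi_1|^3;|\xi_1|\le1]$. The second moments arising from the large parts are at most $kE[\xi_1^2;|\xi_1|>1]$. ∎

**Lemma 2.** *$P(W\le1/2)\lesssim\varepsilon$ and $E|W-1|\lesssim\varepsilon^{1/4}$.*

*Proof.* For $0<u\le1$, let $W^{(u)}$ retain the terms of $W$ with $|H_{ij}|\le n$ and $s(X_i),s(X_j)\le u\sqrt n$. Then $E(W-W^{(u)})\le L_2+2L_1/u$. Hoeffding's variance formula gives

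$$\operatorname{Var}W^{(u)}\le\frac4nE[s^4;s\le u\sqrt n]+\frac1NE[H_{12}^4;|H_{12}|\le n]\le4uL_1+4L_2 .$$

For the first claim, take $u=10L_1$ and apply Chebyshev's inequality. For the second, take $u=1$. ∎

### S2. Removing one pair

For real $t$ and $\omega$, define

$$\kappa=th+\omega h^2,\qquad A=1+|t|+|\omega|^{1/2},\qquad\zeta=i\omega-t^2/2,$$

$$\Delta(t,\omega)=E\big[(U-itW)e^{i(tU+\omega W)}\big].$$

The function $\Delta$ would vanish if $U$ were $N(0,W)$ given $W$. Put $\gamma_{12}=h_{12}-ith_{12}^2-h_{12}e^{-i\kappa_{12}}$. Taylor's formula for $|h_{12}|\le1$, and the triangle inequality otherwise, give $|\gamma_{12}|\lesssim A^2\Psi(h_{12})$. Therefore

$$NE|\gamma_{12}|\lesssim A^2\varepsilon. \tag{S.2}$$

Let $\ell$ be any real measurable function, and set $\Theta_I=\sum_{j\in I}\ell(X_j)+tU_I+\omega W_I$. Suppose that $|I|=m$ and $1,2\in I$. With $I_0=I\setminus\{1,2\}$, let

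$$a(x)=\sum_{j\in I_0}h(x,X_j),\qquad b(x)=\sum_{j\in I_0}h^2(x,X_j).$$

Use exchangeability, write $h_{12}-ith_{12}^2=\gamma_{12}+h_{12}e^{-i\kappa_{12}}$, and integrate the second term over $X_1,X_2$. This gives the exact identity

$$E[(U_I-itW_I)e^{i\Theta_I}]=\binom m2\Big\{E[\gamma_{12}e^{i\Theta_I}]+N^{-1/2}E[e^{i\Theta_{I_0}}B(F,F)]\Big\}, \tag{S.3}$$

where $F=e^{i(\ell+ta+\omega b)}-\alpha$ and $\alpha$ is any constant. The fluctuation of $W_I$ creates no error term in this identity.

**Lemma 3.** *If $|I|=m\ge n-3$, then, uniformly in $\ell$,*

$$\big|Ee^{i\Theta_I}-e^\zeta(Ee^{i\ell(X_1)})^m\big|\lesssim A^3\varepsilon^{1/16}.$$

*Proof.* Lemma 2 gives $E|W_I-1|\lesssim\varepsilon^{1/4}$, so it suffices to treat $\omega=0$. Let $\alpha=Ee^{i\ell(X_1)}$ and $v=1-|\alpha|^2=\|e^{i\ell}-\alpha\|^2$.

Suppose first that $nv>\varepsilon^{-1/4}$. Delete from $U_I$ all pairs that meet a fixed set of $k=\lceil n\varepsilon^{1/8}\rceil$ indices in $I$. This changes $U_I$ by $O(\varepsilon^{1/16})$ in $L^2$, and the resulting expectation contains the factor $\alpha^k$. Since $|\alpha|^m\le|\alpha|^k\le\exp(-\varepsilon^{-1/8}/2)$, the claim follows.

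Suppose next that $nv\le\varepsilon^{-1/4}$. In (S.3) we have $E\|F\|^2\lesssim v+t^2/n$. By (S.1) and (S.2), the right side of (S.3) is $O(A^2\varepsilon^{1/4})$. Thus $M(t)=Ee^{i\Theta_I}$ satisfies $|M'(t)+tM(t)|\lesssim A^2\varepsilon^{1/4}$, with $M(0)=\alpha^m$. Integration completes the proof. ∎

### S3. High frequencies

**Lemma 4.** *For every positive integer $D$ there are $c_D,C_D>0$ with the following property. If $1\le t\le c_D/\varepsilon$, $|\omega|\le t^2$ and $|I|\ge n/4$, then $|Ee^{i\Theta_I}|\le C_Dt^{-D}$, uniformly in $\ell$. In the same range, $|\Delta(t,\omega)|\le C_Dt^{1-D}$.*

*Proof.* Constants in this proof may depend on $D$. We may assume $t\ge10$. Let $k=\lfloor n/t\rfloor$, which is at least $n/(2t)$ when $c_D$ is small. Select $\lfloor t/10\rfloor$ disjoint blocks of $k$ indices from $I$. The set $I'$ of remaining indices has at least $n/10$ elements.

*Step 1: good blocks.* For a block, define the random functions

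$$S(y)=k^{-1/2}\sum_{j\in\text{block}}H(X_j,y),\qquad R(y)=\omega\sum_{j\in\text{block}}h^2(X_j,y).$$

The block's interaction with a point $y$ is $\tau S(y)+R(y)$, where $\tau=t\sqrt{k/N}$ and $t/n\le\tau^2\le4t/n$. Apply Lemma 1 for each $y$, using $|\omega|\le t^2$ and $\min(1,x^2)\le\Psi(|x|^{1/2})$. We obtain

$$E\int\{\Psi(\tau S)+\min(1,R^2)\}\lesssim\frac{t^{3/2}L_1}n+\frac{kt^3L_2}{n^2}\lesssim\tau^2\sqrt{\varepsilon t}.$$

Moreover,

$$\|S\|^2=k^{-1}\sum_js^2(X_j)+k^{-1}\sum_{j\ne j'}G(X_j,X_{j'}).$$

The second term has $L^2$ norm at most $\sqrt2\delta$. Truncation at $s^2\le k$ shows that the first is within $\sqrt L+2L$ of one in $L^1$, where $L=E[s^2\min(1,s/\sqrt k)]\le\sqrt{2\varepsilon t}$.

Call a block *good* if

$$\tfrac12\le\|S\|^2\le2\quad\text{and}\quad\int\{\Psi(\tau S)+\min(1,R^2)\}\le\eta\tau^2 .$$

Here $\eta=\eta(D)$ is chosen in Step 3. For $c_D$ small enough, each block is good with probability at least $1/2$. Hence at least $2D$ blocks are good, except with probability $O(e^{-ct})$.

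*Step 2: symmetrization.* Condition on which blocks are good, and on the contents of all blocks except the first $2D$ good ones. The selected blocks are then independent, each with the law of a block conditioned to be good.

The phase $\Theta_I$ is the sum of a function of these blocks, a function of $(X_j)_{j\in I'}$, and their interactions. Apply the Cauchy–Schwarz inequality in $(X_j)_{j\in I'}$. The squared modulus of the conditional expectation of $e^{i\Theta_I}$ is at most

$$E\Big|\int e^{i\phi}\Big|^{|I'|},\qquad\phi=\sum_{l=1}^{4D}\pm(\tau S_l+R_l), \tag{S.4}$$

where the $4D$ good blocks are independent and the signs are fixed.

*Step 3: near-orthogonality.* Join $l$ and $l'$ by an edge if $|\int S_lS_{l'}|>1/(16D)$. For fixed $f$ and an unconditioned block, $E(\int Sf)^2=\|Kf\|^2\le\varepsilon\|f\|^2$. So, given one endpoint, an edge has probability $O(\varepsilon)$.

A graph on $4D$ vertices with no isolated vertex contains a forest with at least $2D$ edges. By integrating out leaves successively and summing over forests, this event has probability $O(\varepsilon^{2D})$.

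Suppose instead that $l$ is isolated, and put $\bar S=\sum\pm S_{l'}$. Then $|\int\bar SS_l|\ge1/4$, so $1/32\le\|\bar S\|^2\le32D^2$. Since $\int\bar S=0$ and $\tau$ is small,

$$\Big|\int e^{i\tau\bar S}\Big|\le1-\frac{\tau^2\|\bar S\|^2}2+\int\Psi(\tau\bar S)\le1-\frac{\tau^2}{64}+C\eta\tau^2 .$$

Also $\|e^{i\phi}-e^{i\tau\bar S}\|\le8D\sqrt\eta\,\tau$. The quantity $(1-|\int e^{i\phi}|^2)^{1/2}$ is the $L^2$ distance from $e^{i\phi}$ to the constants. For small $\eta$ it is therefore at least $c\tau$, and then $|\int e^{i\phi}|^{|I'|}\le e^{-c't}$.

Thus (S.4) is $O(\varepsilon^{2D}+e^{-c't})$. As $\varepsilon\le1/t$, the first claim follows.

For the second claim, split $\{1,\dots,n\}$ into three groups of size at least $n/4$. This splits $U-itW$ into six sums. Each has $L^1$ norm at most $1+t$ and omits a whole group. Condition on the observations outside that group and apply the first claim. ∎

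### S4. Low frequencies

Let $(U',W')$ be the contribution to $(U,W)$ of all pairs that meet $\{1,2\}$. Let $(U'',W'')$ be the contribution of the pairs $(3,j)$ with $j\ge4$. Define

$$J(x,y)=B(H(x,\cdot),H(y,\cdot)),\qquad\bar b(x)=\frac{n-2}Ns^2(x),\qquad\rho_\zeta=e^{\zeta\bar b}-1,$$

and

$$\begin{aligned}
\Delta_1&=NE[\gamma_{12}e^{i(tU'+\omega W')}],\\
\Delta_2&=-t^2(n-2)N^{-1/2}E[J(X_3,X_3)e^{i(tU''+\omega W'')}],\\
\Delta_3&=\sqrt N\,B(\rho_\zeta,\rho_\zeta).
\end{aligned}$$

Put $\Delta_0=e^\zeta(\Delta_1+\Delta_2+\Delta_3)$.

**Lemma 5.** *For all real $t$ and $\omega$,*

$$|\Delta-\Delta_0|\lesssim A^6\varepsilon^{17/16},\qquad|\Delta_0|\lesssim A^3\varepsilon e^{-t^2/2}.$$

*Proof.* The spectral decomposition gives $E|J(X_3,X_3)|\le\sum|\lambda_j|^3\le\varepsilon$. Since $\operatorname{Re}\zeta\le0$,

$$\|\rho_\zeta\|^2\le\int\min(4,|\zeta|^2\bar b^2)\lesssim A^3L_1/n. \tag{S.5}$$

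Together with (S.1) and (S.2), these prove the second bound.

For the first, use (S.3) with $I=\{1,\dots,n\}$, $\ell=0$ and $\alpha=1$. Given $X_1,X_2$, apply Lemma 3 to $I_0$ with the function $\kappa(X_1,\cdot)+\kappa(X_2,\cdot)$. By (S.2), the first term of (S.3) equals $e^\zeta\Delta_1+O(A^5\varepsilon^{17/16})$.

The second term is $\sqrt NE[e^{i\Theta_{I_0}}B(F,F)]$. Write

$$F=ita+F_1,\qquad F_1=\rho+F_2,\qquad\rho(x)=EF_1(x)=EF(x).$$

Then

$$B(F,F)=-t^2B(a,a)+2itB(a,F_1)+2B(\rho,F_2)+B(F_2,F_2)+B(\rho,\rho). \tag{S.6}$$

We need two estimates. First, $|F_1|^2\lesssim\Psi(ta)+\Psi(\sqrt{|\omega|b})$, so Lemma 1 gives

$$\|\rho\|^2+E\|F_2\|^2=E\|F_1\|^2\lesssim A^3(L_1+L_2)/n\lesssim A^3\varepsilon^{1/2}/n. \tag{S.7}$$

Second, for every deterministic $f$,

$$E\Big|\int fF_2\Big|^2\lesssim A^3\varepsilon\|f\|^2/n. \tag{S.8}$$

To prove (S.8), let $\phi_j$ be $ta+\omega b$ with the $j$th observation omitted. The Efron–Stein inequality gives

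$$\operatorname{Var}\int fF\le\sum_{j\ge3}E\Big|\int fe^{i\phi_j}\{e^{i\kappa(\cdot,X_j)}-1\}\Big|^2 .$$

Split $e^{i\kappa}-1$ into $ith$ and a remainder. The first part contributes at most a constant times $t^2\|K\|^2\|f\|^2/N$ to each summand. The remainder has mean square $\lesssim A^3E\Psi(h_{12})$, so by the Cauchy–Schwarz inequality it contributes $\lesssim A^3\varepsilon\|f\|^2/n^2$. Finally, $\operatorname{Var}\int fa\lesssim\varepsilon\|f\|^2/n$. This proves (S.8).

*The three middle terms of (S.6).* We have $E\|Ka\|^2=(n-2)\delta^2/N$. Hence, by (S.7),

$$\sqrt N\,E|tB(a,F_1)|\lesssim A^3\varepsilon^{5/4}.$$

Taking $f=K\rho$ in (S.8) gives the same bound for $\sqrt NE|B(\rho,F_2)|$.

Let $e_j$ be orthonormal eigenfunctions of $K$, and put $v_j=E|\int e_jF_2|^2$. Hölder's inequality, (S.7) and (S.8) give

$$E|B(F_2,F_2)|\le\sum|\lambda_j|v_j\le\delta^{1/2}(\sup_jv_j)^{1/4}\Big(\sum v_j\Big)^{3/4}\lesssim A^3\varepsilon^{9/8}/n .$$

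*The first term of (S.6).* Here $B(a,a)=N^{-1}\sum_{j,k\ge3}J(X_j,X_k)$. The kernel $J$ is degenerate with second moment $\sum\lambda_j^6\le\varepsilon^3$. The terms with $j\ne k$ therefore contribute $O(t^2\varepsilon^{3/2})$ to $\Delta$. For each diagonal term, condition on $X_j$ and apply Lemma 3 to the other $n-3$ indices of $I_0$. The total diagonal contribution is $e^\zeta\Delta_2+O(A^5\varepsilon^{17/16})$.

*The last term of (S.6).* Fix $x$ and let $v=Eh^2(x,X_1)$. Then

$$|e^{i\kappa}-1-ith-\zeta h^2|\lesssim A^6\Psi(h),\qquad|e^{\zeta v}-1-\zeta v|\lesssim A^4\Psi(\sqrt v)\lesssim A^4E\Psi(h(x,X_1)).$$

The last step uses $E[h^2;|h|>\sqrt v/2]\ge3v/4$. Comparing the $(n-2)$th powers of $Ee^{i\kappa(x,X_1)}$ and $e^{\zeta v}$ gives

$$|\rho(x)-\rho_\zeta(x)|\lesssim A^6nE\Psi(h(x,X_1)).$$

This difference is also at most two, so $\|\rho-\rho_\zeta\|^2\lesssim A^6\varepsilon/n$. By (S.1), (S.5) and (S.7),

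$$|\sqrt NB(\rho,\rho)-\Delta_3|\lesssim A^5\varepsilon^{5/4}.$$

Finally, $|\Delta_3|\lesssim A^3\varepsilon$, and Lemma 3 replaces $Ee^{i\Theta_{I_0}}$ by $e^\zeta$ with error $O(A^3\varepsilon^{1/16})$. Collecting the bounds proves the lemma. ∎

### S5. Proof of Theorem 1

*Step 1: smoothing.* Take $D=300$ in Lemma 4 and put $T=c_D/(2\varepsilon)$. Fix a symmetric random variable $Y$ whose characteristic function $\psi$ is infinitely differentiable and supported in $[-1,1]$. Let $Z$ be standard normal, with $Y$, $Z$ and the data independent. The smoothing inequality (Bhattacharya and Rao, 1976, Sections 11–12) gives

$$d(Q_n)\lesssim\sup_z|P(Q_n+Y/T\le z)-P(Z+Y/T\le z)|+1/T .$$

We have $P(|Z+Y/T|\ge\log(1/\varepsilon))\lesssim\varepsilon$. By monotonicity, it therefore suffices to consider $|z|\le\log(1/\varepsilon)$.

Fix such a $z$. Put $z_*=1+|z|$ and $\iota(q)=P(q+Y/T\le z)$. Let $f$ be the unique bounded solution of

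$$f'(q)-qf(q)=\iota(q)-E\iota(Z). \tag{S.9}$$

For indicators of half-lines, the bounded solution satisfies

$$|f(q)|\le1,\qquad|f'(q)|\le1,\qquad|qf(q)|\le1 \tag{S.10}$$

(Chen et al., 2011, Lemma 2.3). Since $\iota$ is a mixture of such indicators, (S.10) holds here too.

Choose a smooth $\chi$ with values in $[0,1]$, equal to zero on $(-\infty,1/4]$ and to one on $[1/2,\infty)$. Define

$$g(u,w)=\chi(w)w^{-1/2}f(u/\sqrt w).$$

By (S.9) and Lemma 2, it remains to prove

$$|E[Ug(U,W)-W\partial_ug(U,W)]|\lesssim\varepsilon. \tag{S.11}$$

*Step 2: a Fourier representation.* For $x>0$, let

$$m(x)=\int_0^\infty e^{-iyz-xy-y^2/2}\,\frac{\psi((x+y)/T)}{x+y}\,dy .$$

Then $m(x)=0$ for $x\ge T$. Differentiation under the integral gives, uniformly in $z$ and $T$,

$$|x^lm^{(l)}(x)|\le C_l\int_0^\infty\frac{e^{-xy/2-y^2/2}}{x+y}\,dy\le C_l'\min(x^{-1/2},x^{-2}). \tag{S.12}$$

We claim that

$$f(q)=\frac1\pi\operatorname{Re}\int_0^\infty e^{ix(q-z)}m(x)\,dx .$$

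The right side is bounded. It solves (S.9) by Fubini's theorem and the two identities

$$\iota(q)=\frac12-\frac1\pi\int_0^\infty\psi(y/T)\frac{\sin\{y(q-z)\}}y\,dy,$$

$$(\partial_q-q)\int_0^ye^{(x^2-y^2)/2+ixq}\,dx=i(e^{iyq}-e^{-y^2/2}).$$

This proves the claim.

For $t>0$, put $p_t(w)=\chi(w)e^{-itz\sqrt w}m(t\sqrt w)$. This function is smooth and compactly supported, and it vanishes identically when $t>2T$. Write $p_t(w)=\int e^{i\omega w}\hat p_t(\omega)\,d\omega$.

By (S.12), $\|p_t\|_{L^2(\mathbb R)}\lesssim1/t$. For $l\ge1$ and $w\ge1/4$, (S.12) also gives

$$|p_t^{(l)}(w)|\le C_l\,t^{-1/2}w^{-1}z_*(1+t|z|)^{l-1}.$$

Apply the inequality $\|\hat v\|_{L^1}\lesssim\|v\|_{L^2}^{1/2}\|v'\|_{L^2}^{1/2}$ to $v=p_t^{(l)}$. For every $l\ge0$ we obtain

$$\int|\omega|^l|\hat p_t(\omega)|\,d\omega\le C_l\,t^{-3/4}\{(1+t)z_*\}^{l+1}. \tag{S.13}$$

Define the real-linear functional

$$\Lambda[\Gamma]=\frac1\pi\operatorname{Re}\int_0^{2T}\!\!\int\hat p_t(\omega)\Gamma(t,\omega)\,d\omega\,dt .$$

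The substitution $x=t\sqrt w$ shows that $\Lambda[e^{i(tu+\omega w)}]=g(u,w)$. Hence the expectation in (S.11) equals $\Lambda[\Delta]$. Here and below, (S.13) justifies the changes in the order of integration.

*Step 3: replacing $\Delta$ by $\Delta_0$.* Put $t_0=\varepsilon^{-1/200}$. We bound the integral of $|\hat p_t(\omega)||\Delta-\Delta_0|$ over three regions, using (S.13) in each.

- If $t\le t_0$, Lemma 5 gives $O(\varepsilon^{17/16}t_0^8z_*^7)$.
- If $t_0<t\le2T$ and $|\omega|\le t^2$, Lemmas 4 and 5 give $|\Delta|+|\Delta_0|\lesssim t^{-299}$. The integral is $O(z_*t_0^{-297})$.
- If $t>t_0$ and $|\omega|>t^2$, the bound $|\Delta|\le1+t$ and Lemma 5 give $|\Delta|+|\Delta_0|\lesssim\omega^2\le|\omega|^{300}t^{-596}$. The integral is $O(z_*^{301}t_0^{-294})$.

Since $z_*\le1+\log(1/\varepsilon)$, all three are $O(\varepsilon)$.

*Step 4: the three leading terms.* For $w\ge0$, let

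$$\tilde g(u,w)=\Lambda[e^\zeta e^{i(tu+\omega w)}]=Eg(u+Z,1+w)=\frac{Ef(q)}{\sqrt{1+w}},\qquad q=\frac{u+Z}{\sqrt{1+w}} .$$

Differentiation and Gaussian integration by parts give

$$\partial_u\tilde g=\frac{Ef'(q)}{1+w},\qquad\partial_u^2\tilde g=\frac{E[Zf'(q)]}{1+w},\qquad\partial_w\tilde g=-\frac{E[Zqf(q)]}{2(1+w)} .$$

By (S.10), these three functions and $\tilde g$ itself are bounded by one. Now

$$\Lambda[e^\zeta\Delta_1]=NE\big[h_{12}\tilde g(U',W')-h_{12}^2\partial_u\tilde g(U',W')-h_{12}\tilde g(U'-h_{12},W'-h_{12}^2)\big].$$

Since $W'\ge h_{12}^2$, the bracket is $O(\Psi(h_{12}))$, and this term is $O(L_2)$. Likewise,

$$|\Lambda[e^\zeta\Delta_2]|=(n-2)N^{-1/2}\big|E[J(X_3,X_3)\partial_u^2\tilde g(U'',W'')]\big|\lesssim\varepsilon .$$

The third term uses the scale invariance of the ratio. For $w\ge1$,

$$\Lambda[e^{\zeta w}]=Eg(\sqrt wZ,w)=w^{-1/2}Ef(Z).$$

Combine this with degeneracy and the formula $w^{-1/2}=\pi^{-1/2}\int_0^\infty e^{-vw}v^{-1/2}dv$. We obtain

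$$\begin{aligned}
\Lambda[e^\zeta\Delta_3]&=\sqrt N\,Ef(Z)\iint\frac{H(x,y)}{\{1+\bar b(x)+\bar b(y)\}^{1/2}}\\
&=\sqrt{N/\pi}\;Ef(Z)\int_0^\infty e^{-v}v^{-1/2}B(e^{-v\bar b}-1,e^{-v\bar b}-1)\,dv .
\end{aligned}$$

As in (S.5), $\|e^{-v\bar b}-1\|^2\lesssim(1+v)^{3/2}L_1/n$. This term is therefore $O(\|K\|L_1)=O(\varepsilon)$. We have proved (S.11), and with it Theorem 1. ∎

### S6. Proof of Theorem 2

The upper bound in (i) is Corollary 1. It implies the first assertion of (iii), because $n^{2-r}=o(1-\Phi(z))$ uniformly in the stated range.

For the lower bounds, let each $X_i$ contain a vector $\xi_i\sim N(0,I_m)$, independent of its other components. Put $g_{ij}=\xi_i^T\xi_j/\sqrt m$. For fixed $n$, as $m\to\infty$, the variables $(g_{ij})_{i<j}$ converge jointly to independent standard normals.

Each kernel below is degenerate and takes finitely many values, so the law of $(H_{ij})_{i<j}$ converges in total variation. Also $\sigma^4\delta^2=E[H_{12}H_{23}H_{34}H_{41}]$. We may therefore compute with independent $g_{ij}$ and then choose $m=m(n)$ large enough. In every example $\sigma\ge1$.

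*(i)* Take

$$H_{12}=\operatorname{sign}(g_{12})\{1+(n-1)1(|g_{12}|>u)\},\qquad P(|Z|>u)=n^{-r}.$$

In the limit, $\delta=0$ and $\beta_r\le2$. The number of terms of size $n$ is binomial with mean $\alpha\sim n^{2-r}/2$. If there are none, $Q_n$ is a normalized sum of $N$ independent signs. This sum is within $O(1/n)$ of normality, and it has an atom of mass at least $c/n$. The atom settles the case $r=3$.

For $r<3$, conditioning on the number of large terms gives

$$P(Q_n\le z)=(1-\alpha)\Phi(z)+\alpha P\{(Z+\sqrt2\,\epsilon)/\sqrt3\le z\}+o(\alpha),$$

where $\epsilon$ is an independent random sign. The second distribution is not normal, so $d(Q_n)\ge c\alpha$.

*(ii)* Take $H_{12}=w_1w_2\operatorname{sign}(g_{12})$, where $w_i=\sqrt n$ with probability $n^{-r/2}$ and $w_i=1$ otherwise. Then $\beta_r\le4$, and $\delta=0$ in the limit. With $\alpha=n^{1-r/2}$ we have $\sigma=1+\alpha+o(\alpha)$.

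Exactly one weight is large with probability $\alpha+o(\alpha)$. On this event $U_n/\sqrt N$ converges to $N(0,3)$. Consequently,

$$P\{U_n/(\sigma\sqrt N)\le z\}-\Phi(z)=\alpha\{z\Phi'(z)+\Phi(z/\sqrt3)-\Phi(z)\}+o(\alpha).$$

The coefficient of $\alpha$ is nonzero for large fixed $z$.

*(iii)* Let $a=\log n$ and $\pi_n=c\,a^{-r}n^{1-r}$. Give each observation two independent indicators $I_i$ and $I_i'$, with means $\pi_n$ and $1/n$. Put $u_i=I_i-\pi_n$, $v_i=1-nI_i'$ and

$$H_{12}=\operatorname{sign}(g_{12})+a(u_1v_2+u_2v_1).$$

The added kernel has $L^r$ norm at most $2(2c)^{1/r}$ and second moment at most $2cn^{2-r}$. In the limit, $\delta$ is at most that second moment. Hence the example lies in $\mathcal H_n$ for small $c$.

With probability at least $c'n\pi_n$, exactly one $I_i$ equals one, all $I_i'$ vanish, and $\sum_{i<j}\operatorname{sign}(g_{ij})\ge0$. On this event,

$$U_n\ge a(n-1)(1-n\pi_n),\qquad V_n\le\sqrt N+O(a\sqrt n),$$

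so $Q_n>\log n$ for large $n$. Therefore $P(Q_n>\log n)\ge c''n^{2-r}(\log n)^{-r}$. At the stated value of $z$, we have $1-\Phi(z)\le n^{(2-r)(1+\eta/2)}$, and the ratio diverges. ∎

### S7. Proofs of Theorems 3 and 4

For one centered observation, let $Y=(x_ax_b)_{b-a\ge k_0}$. This vector has mean zero and dimension $q=(p-k_0)(p-k_0+1)/2$. Let $\Gamma$ be its covariance matrix. Then $H_{12}=Y_1^TY_2$, $\sigma^2=\operatorname{tr}\Gamma^2$, and

$$\delta=\frac{(\operatorname{tr}\Gamma^4)^{1/2}}{\operatorname{tr}\Gamma^2}\le\frac{\lambda_{\max}(\Gamma)}{(\operatorname{tr}\Gamma^2)^{1/2}}. \tag{S.14}$$

In Theorem 3, the variance formula for Gaussian quadratic forms gives $\lambda_{\max}(\Gamma)\le\lambda_{\max}^2(\Sigma)$. The diagonal entries of $\Gamma$ are $\sigma_{aa}\sigma_{bb}$, so $\operatorname{tr}\Gamma^2\ge q\min_a\sigma_{aa}^4$. Since $H_{12}$ is a Gaussian polynomial of degree four, hypercontractivity bounds $\beta_3$ by an absolute constant. Corollary 1 and (S.14) prove Theorem 3.

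In Theorem 4, $\Gamma$ has unit diagonal, so $\sigma^2\ge q$. Write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. For martingale differences and $r\ge2$, Rio (2009) gives

$$\Big\|\sum d_j\Big\|_r^2\le(r-1)\sum\|d_j\|_r^2 .$$

Fix coefficients $c=(c_{ab})$ and put $A_b=\sum_{a\le b-k_0}c_{ab}x_a$. Along each residue class modulo $k_0$, both $(x_bA_b)_b$ and $(c_{ab}x_a)_a$ are martingale differences. Moreover, $x_b$ is independent of $A_b$. Summing over the classes with the Cauchy–Schwarz inequality gives

$$\|c^TY\|_r^2\le M\sum_b\|A_b\|_r^2\le M^2\sum_{a,b}c_{ab}^2 .$$

Thus $\lambda_{\max}(\Gamma)\le M^2$. Conditioning on $Y_1$ and applying Minkowski's inequality,

$$E|H_{12}|^r\le M^rE(Y^TY)^{r/2}\le M^{2r}q^{r/2}.$$

Hence $\beta_r\le M^{2r}$. Corollary 1 and (S.14) prove Theorem 4. ∎
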